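# How Sparse Can a Euclidean Sketch Be? Cell-Probe Bounds for Non-Adaptive Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse Johnson-Lindenstrauss transform touches only $s$ of its $m$ counters when one coordinate of $x\in\mathbb Z^d$ changes. We ask how small $s$ can be when the counters are replaced by $\Theta(\log d)$-bit cells, updated and decoded by arbitrary functions, and only the set of cells touched by each coordinate is fixed in advance. Suppose $\|x\|_2$ must be estimated to a fixed relative accuracy $\varepsilon\le1/4$ on streams of up to $N\ge d$ updates, with failure probability $1/\mathrm{poly}(d)\le\delta\le1/3$. For $\log^3d\le m\le2^{(\log d)^{1/8}}$ we prove that the answer is

$$s=\Theta\left(1+\min\left\{\frac{\log(1/\delta)}{\log m},\ \sqrt{\frac{\log N}{\log m}}\right\}\right).$$

The lower bound holds for every $m$. It shows that the median of CountSketches is optimal when, in addition, $\delta\ge2^{-\sqrt{\log N}}$. The previous bound, due to Larsen, Nelson and Nguyễn, is trivial for $\delta\ge2^{-\sqrt{\log d}}$. The upper bound shows that their $\Omega(\sqrt{\log d/\log\log d})$ bound is tight when $N$ and $1/\delta$ are $d^{\Theta(1)}$ and $m\ge\log^3d$ is polylogarithmic. Linear sketches need quadratically more probes in that regime. All bounds count memory accesses and do not charge for computation.

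**Keywords and phrases** Sparse Johnson-Lindenstrauss Transform, CountSketch, turnstile streams, cell-probe complexity

## 1 Introduction

High-dimensional data often arrives one coordinate at a time. The cost of sketching it is then governed by the number of memory words that each coordinate affects. For the Euclidean norm, the basic result is the Sparse Johnson-Lindenstrauss Transform (SJLT) of Kane and Nelson [12], for which Cohen, Jayram and Nelson [6] gave two short analyses.

▶ **Lemma 1** (SJLT [12, 6]). *For $0<\varepsilon,\delta<1/2$ there is a random $\Pi\in\mathbb R^{m\times d}$, with $m=O(\varepsilon^{-2}\log(1/\delta))$ rows and $s=O(\varepsilon^{-1}\log(1/\delta))$ non-zeroes per column, such that every unit vector $x$ satisfies $\mathbb P(|\|\Pi x\|_2^2-1|>\varepsilon)<\delta$.*

At the other extreme, the CountSketch [5, 18] has $s=1$ and $m=O(1/(\varepsilon^2\delta))$. Taking the median of $s$ CountSketches interpolates between the two. For fixed $\varepsilon$, and $m/s$ above a constant, it achieves

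$$\log(1/\delta)=\Omega\big(s\log(m/s)\big).\tag{1}$$

All these constructions buy confidence by touching more counters. Nelson and Nguyễn [16] proved that this is unavoidable when the sketch is linear and the estimate is $\|\Pi x\|_2$. The median already lies outside that class. A general algorithm might also use its words for fingerprints, exact sparse recovery, or a buffer of recent updates.

Larsen, Nelson and Nguyễn [14] formulated the general question. An algorithm is *non-adaptive* if the cells touched by an update to $x_i$ depend only on $i$ and on coins tossed in advance. This keeps the access pattern of a sparse matrix and drops all other structure. For $\delta\ge1/\mathrm{poly}(d)$, they proved that norm estimation and point queries require

$$s=\Omega\left(\frac{\log(1/\delta)}{\sqrt{\log d\cdot\log(em/s)}}\right).\tag{2}$$

This bound says nothing when $\delta\ge2^{-\sqrt{\log d}}$. When $\delta=1/\mathrm{poly}(d)$ and $m=\log^3d$, it gives $\sqrt{\log d/\log\log d}$, while (1) achieves $\log d/\log\log d$. Alman and Yu [2] later obtained faster updates by buffering and fast matrix multiplication. Their algorithm is adaptive, so it does not narrow either gap.

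**Our Main Contribution.** We close both gaps. Fix $0<\varepsilon\le1/4$, let $1/\mathrm{poly}(d)\le\delta\le1/3$, and let $N\ge d$ bound the length of the stream. For $\log^3d\le m\le2^{(\log d)^{1/8}}$, the optimal number of probes per update, both for Euclidean norm estimation and for point queries, is

$$s=\Theta\left(1+\min\left\{\frac{\log(1/\delta)}{\log m},\ \sqrt{\frac{\log N}{\log m}}\right\}\right).\tag{3}$$

Thus the tradeoff (1) is optimal up to a threshold set by the *length of the stream*. Past that threshold, further confidence down to $\delta=1/\mathrm{poly}(d)$ costs only a constant factor.

The lower bound (Theorem 4) holds for all $m$ and for all $\ell_p$ norms with $1\le p\le2$. For example, suppose $\delta\ge2^{-\sqrt{\log d}}$. Then a non-adaptive algorithm that estimates $\|x\|_2$ in $O(\log(1/\delta))$ cells must touch a constant fraction of them on some update.

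The upper bound (Theorem 7) maintains $\Pi x$ exactly, with high probability, for any $\{-1,0,1\}$ matrix $\Pi$ with $O(\log d)$ rows, even a dense one. It needs the stated range of $m$, and it is a cell-probe algorithm, so computation is free. We do not determine the dependence on a vanishing $\varepsilon$, or whether the second term of (3) is attainable with $O(\log d)$ cells.

## 2 Preliminaries

Throughout, $\kappa\ge2$ is a fixed integer and $\log$ is to base 2. We write $f\lesssim g$ for $f=O(g)$, with constants that may depend on $\kappa$ and $\varepsilon$. The norm $\|\cdot\|$ is Euclidean, $\lfloor\cdot\rceil$ rounds each coordinate to a nearest integer, $\mathrm{TV}$ is total variation distance, and $\mathrm{Ent}$ is entropy in nats.

A *stream* is a sequence of at most $N$ updates $(i,\Delta)$, where $i\in[d]$ and $\Delta$ is an integer with $|\Delta|\le d^\kappa$. Each update adds $\Delta$ to $x_i$, starting from $x=0$. Coordinates may be negative, and the final vector is promised to satisfy $\|x\|_\infty\le d^\kappa$. For $N=\mathrm{poly}(d)$ this is the usual turnstile model.

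An *$(m,s)$-algorithm* has $m$ cells of $w$ bits each, where $\log d\le w\le\kappa\log d$. Its coins are tossed in advance and determine sets $C(1),\dots,C(d)\subseteq[m]$ of size at most $s$. The update $(i,\Delta)$ replaces the contents of $C(i)$ by an arbitrary function of those contents, of $(i,\Delta)$, and of the coins. A query at the end of the stream may read all cells and coins.

We consider two kinds of query.

- In *$\ell_p$ estimation*, the answer must be within $\varepsilon\|x\|_p$ of $\|x\|_p$.
- In an *$\ell_p$ point query*, an index $i$ is given, and the answer must be within $\varepsilon\|x\|_p$ of $x_i$.

For each fixed stream and query, the answer may be wrong with probability at most $\delta$.

A CountSketch with $B$ counters answers an $\ell_2$ estimation query or an $\ell_2$ point query with failure probability $O(1/(\varepsilon^2B))$ [5, 18]. Its counters can be kept modulo $3d^{\kappa+1}$, in $O(1)$ cells each. The median of $s$ independent copies with $B=\Theta(m/s)$ makes $O(s)$ probes and fails with probability $(O(s/(\varepsilon^2m)))^{s/2}$. This gives (1).

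The lower bound uses John's theorem and a lemma on shifts of independent sums.

▶ **Theorem 2** (John [10]). *For every compact convex $K=-K\subset\mathbb R^u$ there is a centered ellipsoid $\mathcal E$ in the span of $K$ with $\mathcal E\subseteq K\subseteq\sqrt u\,\mathcal E$.*

▶ **Lemma 3.** *Let $Y=X_1+\dots+X_Q$ be a sum of independent, finitely supported random vectors in $\mathbb Z^u$. For $\lambda\in\mathbb Z^u$ put $D(\lambda)=\mathrm{TV}(Y,Y+\lambda)$. Then $D$ is even and subadditive. Among any $R$ indices there is an $r$ such that two independent copies $X,X'$ of $X_r$ satisfy*

$$\mathbb E\,D(X-X')\le\sqrt{2\,\mathrm{Ent}(Y)/R}.$$

**Proof.** The first claim follows from translation invariance and the triangle inequality. By independence, $\sum_rI(X_r;Y)\le\mathrm{Ent}(Y)$, so one of the given indices has $I(X_r;Y)\le\mathrm{Ent}(Y)/R$.

Put $Y'=Y-X_r$. Given $X_r=\xi$, the law of $Y$ is that of $Y'+\xi$. By Pinsker's inequality, the average of $\mathrm{TV}(Y'+\xi,Y)$ over $\xi\sim X_r$ is at most $\sqrt{I(X_r;Y)/2}$. Adding an independent vector cannot increase total variation distance, so

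$$D(\xi-\xi')\le\mathrm{TV}(Y'+\xi,Y'+\xi')\le\mathrm{TV}(Y'+\xi,Y)+\mathrm{TV}(Y'+\xi',Y).$$

Now average over $\xi$ and $\xi'$. ◀

## 3 Proof Overview

**Lower bound.** As in [14], we exploit coordinates that touch the same $s$ cells. A burst of random updates to a large constant times $s$ such coordinates carries more information than those cells can hold. The adversary does not know the coins, and guessing such a tuple succeeds with probability about $m^{-s^2}$. Charging this guess to $\delta$ gives at best a square-root bound.

We charge it to the length of the stream instead, by trying *every* tuple in a universe of size $m^{O(s)}$. The algorithm then loses track of the sum of the updates in many directions. What it retains behaves like a real linear sketch of rank $O(m)$, whose columns have approximate rank $O(s)$ on each set of coordinates sharing their cells. Two columns $i,j$ must be nearly equal, so noise can hide a large multiple of $e_i-e_j$. Only the pair $(i,j)$ has to be guessed, and this succeeds with probability $m^{-O(s)}$.

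Extracting linear sketches from streaming algorithms goes back to [15]. Versions that use many independent blocks appear in [8, 9], and Gaussian noise is used to pass from integer to real sketches in [7]. The importance of stream length for such reductions was shown in [11]. Those works concern space, whereas our reduction must also preserve locality. The pigeonhole argument on columns is in the spirit of [16].

**Upper bound.** Following [2], we buffer updates and apply them in batches by matrix multiplication. The difficulty is that the algorithm cannot choose which cells to visit, so it cannot simply flush its buffer.

We store the buffer in a multilevel hash table with a stash [3, 13]. If each index has $s$ candidate slots and the stash has $s$ slots, overflow has probability $m^{-\Omega(s^2)}$. This survives a union bound over the stream once $s^2\log m$ is a large multiple of $\log N$. A repeated index merely changes its buffered value. A new index brings new random locations, which we use to drain an older buffer and to run one processor in Cannon's parallel multiplication algorithm [4].

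## 4 Our bounds

### 4.1 The lower bound: via invisible shifts

▶ **Theorem 4.** *Let $1\le p\le2$, $N\ge d$, $d^{-\kappa}\le\delta\le1/3$ and $1\le s\le m$. Put $L=\ln(em^{2/p}/s)$. If an $(m,s)$-algorithm solves $\ell_p$ estimation or $\ell_p$ point query with $\varepsilon=1/4$ and failure probability $\delta$, then*

$$s\gtrsim\min\left\{\frac{\log(1/\delta)}{L},\ \sqrt{\frac{\log N}{L}}\right\}.$$

The proof occupies this subsection. Let $C$ be a large constant depending on $\kappa$, and let $c>0$ be small in terms of $\kappa$ and $C$. Suppose for contradiction that

$$sL\le c\ln(1/\delta)\qquad\text{and}\qquad s^2L\le c\ln N.\tag{4}$$

Set

$$\sigma=d^{1/20},\quad\tau=\sigma^2,\quad R=\lceil\sigma^8\rceil,\quad a=100\kappa s,\quad b=800\kappa m,\quad u=\lceil e^{CsL}\rceil.$$

Since $1\le sL\le c\kappa\ln d$, taking $c$ small forces $d$ to be as large as we wish. From (4) and $m\le e^{2sL}$ we get

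$$a\le b\le u/2,\qquad u\le\sigma^{1/10},\qquad u^a\le N^{1/10}.\tag{5}$$

**The hard stream.** Only coordinates in $[u]$ are used. The first part of the stream has $R$ *blocks* for each $a$-element set $A\subseteq[u]$, and $R$ blocks for $A=[u]$. The total number of blocks is $Q\le4u^a\sigma^8$.

If block $r$ belongs to the set $A$, it draws an independent standard Gaussian $G_r\in\mathbb R^A$ conditioned on $\|G_r\|\le2\sqrt u$. This event has probability at least $1/2$. The block then adds $X_r=\lfloor\sigma G_r\rceil$, using one update for each coordinate of $A$. Note that $\|X_r\|\le3\sigma\sqrt u$. Put $Y=\sum_rX_r$.

For the second part, independently choose a uniform $b$-element set $B\subseteq[u]$, a uniform ordered pair $i\ne j$ in $[u]$, a uniform bit $\beta$, and a standard Gaussian $G_0\in\mathbb R^u$. Let $\Gamma$ be the diagonal matrix with entries $1$ on $B$ and $1/u$ elsewhere. Define

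$$z=\lfloor\tau\Gamma G_0\rceil,\qquad M=\lceil100\tau b^{1/p}\rceil,\qquad x=z+\beta M(e_i-e_j).$$

The second part adds $x-Y$, split into updates of magnitude at most $d$ by a fixed rule that depends only on $x-Y$. For the point query problem, the query is $i$.

Let $\mathcal L$ be the event that $\|G_0\|\le2\sqrt u$ and that the restriction of $G_0$ to $B$ has norm at most $2\sqrt b$. Gaussian concentration gives

$$\mathbb P(\mathcal L^c\mid B)\le2e^{-b/2}\le e^{-2s}/8.\tag{6}$$

On $\mathcal L$ we have $\|z\|_p\le2\tau b^{1/p}+2\tau+u/2\le M/20$. In particular $\|x\|_\infty\le2M\le d$. The stream then needs at most $u(2Q+1)\le N$ updates, because $Q\le4\sqrt N$. So on $\mathcal L$ the stream is legal. Moreover, for either problem, a correct answer is below $M/4$ if $\beta=0$ and above $M/4$ if $\beta=1$.

By averaging, fix the algorithm's coins so that

$$\mathbb P(\mathcal L\text{ holds and the answer is wrong})\le\delta.\tag{7}$$

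**Conditioning on the memory.** For each $s$-element set $T\subseteq[m]$, call $\{k\in[u]:C(k)\subseteq T\}$ a *class*. There are at most $\binom ms\le e^{sL}$ classes, and they cover $[u]$. Put $h_r=s$ if the set of block $r$ lies inside a class, and $h_r=m$ otherwise.

The *transcript* is the sequence of memory states at the ends of the blocks. Given the state before block $r$, at most $2^{h_rw}$ states can follow it. Call a transcript *typical* if, for every $r$, its $r$th transition has conditional probability at least $2^{-h_rw}/(2Q)$. By a union bound, the transcript is typical with probability at least $1/2$.

Condition on a typical transcript from now on. This restricts each $G_r$ separately, so the $G_r$ remain independent. The density of $G_r$ with respect to the standard Gaussian measure is at most $4Q\,2^{h_rw}$. Let $D$ be the function of Lemma 3 for the conditional law of $Y$.

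▶ **Lemma 5.** *There is a subspace $V\subseteq\mathbb R^u$ with the following properties, where $P$ is the orthogonal projection onto $V^\perp$.*

*(a) Every $y\in V$ with $\|y\|\le2M$ is within distance $12\sigma u^{3/2}$ of some $\lambda\in\mathbb Z^u$ with $D(\lambda)\le2M\sigma^{-3}$.*

*(b) The rank of $P$ is at most $b/8$.*

*(c) For each class $K$, the vectors $Pe_k$ with $k\in K$ all lie within distance $u^{-2}$ of one subspace of dimension less than $a$.*

**Proof.** Consider the finite symmetric set

$$\mathcal G=\{\lambda\in\mathbb Z^u:\ \|\lambda\|\le6\sigma\sqrt u,\ D(\lambda)\le\sigma^{-3}\}.$$

Apply Theorem 2 to its convex hull, and let $V$ be spanned by the semi-axes of $\mathcal E$ of length at least 1. Then the unit ball of $V$ lies in $\mathrm{conv}\,\mathcal G$, and $\|P\lambda\|\le\sqrt u$ for every $\lambda\in\mathcal G$.

For (a), use Carathéodory's theorem to write $y=\sum_{k=1}^{u+1}c_k\lambda_k$ with $\lambda_k\in\mathcal G$, $c_k\ge0$ and $\sum_kc_k=2M$. Take $\lambda=\sum_k\lfloor c_k\rfloor\lambda_k$. Its distance from $y$ is at most $(u+1)\cdot6\sigma\sqrt u$, and subadditivity bounds $D(\lambda)$.

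For the other two parts, note that $8Q\le\sigma^{a/10+9}$. Each coordinate of $Y$ takes at most $\sigma^2Q$ values, so (5) gives

$$\mathrm{Ent}(Y)\le u(a/10+11)\ln\sigma\le\sigma.$$

Fix a set $A$ used by the stream. By Lemma 3 and Markov's inequality, $A$ has a block $r$ such that two independent copies of $X_r$ differ by an element of $\mathcal G$ with probability at least $1/2$. When they do, the underlying copies $G,G'$ of $G_r$ satisfy $\|P(G-G')\|\le2\sqrt u/\sigma$, since rounding moves a vector by at most $\sqrt u/2$.

Fix a value $g'$ of $G'$ for which this inequality has probability at least $1/2$. Use the density bound and $2^w\le\sigma^{20\kappa}$. For an *unconditioned* standard Gaussian $g\in\mathbb R^A$ we obtain

$$\mathbb P\big(\|Pg-Pg'\|\le2\sqrt u/\sigma\big)\ \ge\ \frac1{8Q\,2^{h_rw}}\ \ge\ \sigma^{-a/10-9-20\kappa h_r}.\tag{8}$$

For (b), take $A=[u]$. Then $Pg$ is a standard Gaussian in dimension $\mathrm{rank}\,P$, so the left side of (8) is at most $(2\sqrt u/\sigma)^{\mathrm{rank}\,P}\le\sigma^{-(\mathrm{rank}\,P)/2}$. Hence

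$$\mathrm{rank}\,P\le a/5+18+40\kappa m\le100\kappa m=b/8.$$

For (c), greedily choose indices $k\in K$ such that $Pe_k$ has distance more than $u^{-2}$ from the span of the previous choices. It suffices to show that fewer than $a$ are chosen. Otherwise, let $A$ consist of the first $a$ choices. The corresponding vectors span a parallelepiped of volume at least $u^{-2a}$, so the density of $Pg$ on their span is at most $(2\pi)^{-a/2}u^{2a}$. The left side of (8) is then at most $(2u^{5/2}/\sigma)^a\le\sigma^{-a/2}$. Since $h_r=s$, we get $a/2\le a/10+9+20\kappa s$, which is false for $a=100\kappa s$. ◀

We next measure how visible a shift is through the noise $z$ when directions in $V$ are free. Let $\varphi(v)$ be the orthogonal projection of $\Gamma^{-1}v$ onto $(\Gamma^{-1}V)^\perp$. The linear map $\varphi$ vanishes on $V$, has operator norm at most $u$, and satisfies

$$\|\varphi(v)\|=\min_{y\in V}\|\Gamma^{-1}(v-y)\|.\tag{9}$$

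▶ **Lemma 6.** *With probability at least $1/2$ over $B$, there are distinct $k,l\in[u]$ with $\|\varphi(e_k-e_l)\|\le\tau\sqrt s/M$.*

**Proof.** We first show that many of the vectors $\varphi(e_k)$ are short. Choose $k$ uniformly outside $B$. Form the matrix with columns $Pe_l$ for $l\in B\cup\{k\}$, and let $W$ be the orthogonal projection onto its row space. By Lemma 5(b), $W$ has trace at most $b/8$. By symmetry among the $b+1$ indices, $W_{kk}\le1/2$ with probability at least $3/4$.

We have $Pe_k=\sum_lW_{lk}Pe_l$ and $\sum_lW_{lk}^2=W_{kk}$. So if $W_{kk}\le1/2$, then $Pe_k=Pv$ for a vector $v$ supported on $B$ with $\|v\|^2=W_{kk}/(1-W_{kk})\le1$. In that case (9) gives $\|\varphi(e_k)\|\le1$. By Markov's inequality, with probability at least $1/2$ over $B$, at least $(u-b)/2\ge u/4$ indices satisfy this bound.

Put $\theta=\tau\sqrt s/(4M)$. Then $1\le1/\theta\lesssim e^{L/2}$, and $1/u\le\theta$ for large $C$. By Lemma 5(c), the vectors $\varphi(e_k)$ in one class lie within $1/u$ of a subspace of dimension less than $a$. The unit ball of that subspace has a $\theta$-net of size at most $(3/\theta)^a$. All the short vectors $\varphi(e_k)$ are therefore covered by $e^{sL}(3/\theta)^a=e^{O(sL)}$ balls of radius $2\theta$. For large $C$ this number is less than $u/4$, so two of the vectors lie in the same ball. ◀

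**Proof of Theorem 4.** With probability at least $1/(4u^2)$, the transcript is typical, $B$ is as in Lemma 6, and $(i,j)$ is a pair that the lemma provides. Condition on such a transcript, set and pair. The answer is now a function of $x-Y$, and $z$ is independent of $Y$.

Put $v=M(e_i-e_j)$. By (9) there is $y\in V$ with $\|\Gamma^{-1}(v-y)\|\le\tau\sqrt s$. It satisfies $\|y\|\le\sqrt2M+\tau\sqrt s\le2M$. Let $\lambda$ be given by Lemma 5(a). The integer vector $v'=v-\lambda$ obeys

$$\|\Gamma^{-1}v'\|\le\tau\sqrt s+12\sigma u^{5/2}\le2\tau\sqrt s.$$

Rounding commutes with integer shifts. So $z+v'$ is obtained from $z$ by shifting $G_0$ a distance of at most $2\sqrt s$, and

$$1-\mathrm{TV}(z,z+v')\ge2\,\mathbb P\big(\mathcal N(0,1)\ge\sqrt s\big)\ge e^{-2s}.$$

Also $D(\lambda)\le2M\sigma^{-3}\le202u/\sigma\le e^{-2s}/4$. Since $z+v-Y=(z+v')-(Y-\lambda)$, it follows that

$$1-\mathrm{TV}(z-Y,\ z+v-Y)\ge\tfrac34e^{-2s}.$$

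Comparing the answer with $M/4$ thus guesses $\beta$ incorrectly with probability at least $\frac38e^{-2s}$. By (6), with probability at least $e^{-2s}/4$ the event $\mathcal L$ holds and the answer is wrong. Removing the conditioning and using (7),

$$\delta\ge\frac{e^{-2s}}{16u^2}\ge e^{-(2C+7)sL}.$$

This contradicts (4) when $c<1/(2C+7)$. ◀

▶ **Remark.** Take $p=2$ in Theorem 4. If $\log(1/\delta)\le\sqrt{\log N}$, either term of the minimum gives $s\ln(em/s)\gtrsim\log(1/\delta)$, which matches (1).

For linear sketches whose counters lie in abelian groups of size at most $2^w$, the same conclusion holds for all $\delta\ge d^{-\kappa}$, with any decoder. The state of such a sketch depends only on $x$, so it is correct for arbitrarily large $N$. This covers integer matrices with polynomially bounded entries.

### 4.2 The upper bound: buffering with a stash

▶ **Theorem 7.** *Let $d$ be sufficiently large, let $\log^3d\le m\le2^{(\log d)^{1/8}}$, and let $\log d\le\log N\le\log^2d/\log m$. For every matrix $\Pi$ with $O(\log d)$ rows, $d$ columns and entries in $\{-1,0,1\}$, there is an $(m,s)$-algorithm with*

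$$s\lesssim\sqrt{\frac{\log N}{\log m}}$$

*that outputs $\Pi x$ with probability at least $1-N^{-\kappa-1}$.*

Before proving this, we deduce our main result.

▶ **Corollary 8.** *Fix $0<\varepsilon\le1/4$. Let $d$ be sufficiently large, $N\ge d$, $d^{-\kappa}\le\delta\le1/3$ and $\log^3d\le m\le2^{(\log d)^{1/8}}$. The least $s$ for which an $(m,s)$-algorithm solves $\ell_2$ estimation is given by (3). The same holds for $\ell_p$ point query, for every $1\le p\le2$.*

**Proof.** At least one probe is needed. Theorem 4 gives the rest of the lower bound, since $L\lesssim\log m$.

For the upper bound it suffices to treat $p=2$, as $\|x\|_2\le\|x\|_p$. The median of CountSketches achieves $s\lesssim1+\log(1/\delta)/\log m$. This already matches (3) if $\log N>\log^2d/\log m$. Otherwise we may also apply Theorem 7, with $\Pi$ a stack of $O(\log d)$ independent CountSketches of constant width whose median fails with probability at most $d^{-\kappa}/2$. (For norm estimation, a dense sign matrix [1] works as well.) ◀

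We turn to the proof of Theorem 7. Put $\Lambda=\log d$ and, for a large constant $C$,

$$t=\left\lceil C\sqrt{\log N/\log m}\right\rceil,\qquad g=\left\lceil\sqrt{\Lambda/t}\right\rceil,\qquad f=\lfloor t^2/100\rfloor.$$

The hypotheses give $\Lambda^{7/16}\le t\lesssim\Lambda/\log m$. As $d\to\infty$, we therefore have

$$\log m=o(t),\qquad g^2=o(t^2),\qquad t^2=o(m^{2/3}),\qquad\frac t{g\log\Lambda}\gtrsim\frac{\Lambda^{5/32}}{\log\Lambda}=\omega(\log m).\tag{10}$$

Choose distinct primes $q_\gamma$, $\gamma\in\mathbb Z_g$, of $\Theta(\Lambda/g)$ bits each, whose product $q$ exceeds $2d^{\kappa+1}$. It suffices to recover $\Pi x$ modulo $q$. An *entry* is a pair consisting of an index in $[d]$ and a value modulo $q$. A *slot* is a group of $O(1)$ cells that is either empty or holds one entry.

**The grid.** There are $g^2$ *nodes*, indexed by $\mathbb Z_g\times\mathbb Z_g$, each with $O(t)$ cells. Divide the rows of $\Pi$ into $g$ nearly equal groups, indexed by $\alpha\in\mathbb Z_g$. Node $(\alpha,\gamma)$ keeps the counters for row group $\alpha$ modulo $q_\gamma$. These occupy $O(\Lambda^2/g^2)=O(t\Lambda)$ bits.

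The grid works in *rounds*, in each of which every node acts once. A node acts by reading the messages sent to it in the previous round, computing, and sending messages of $O(t\Lambda)$ bits. Node $(\alpha,\gamma)$ sends only to its four *neighbors*

$$(\alpha,\gamma-1),\qquad(\alpha-1,\gamma),\qquad(\gamma,\alpha-\gamma),\qquad(\alpha-\gamma,\gamma).$$

Each of these maps is a bijection, so a node needs only $O(1)$ inboxes. We use separate inboxes for odd and even rounds, so the order in which nodes act within a round is irrelevant.

The grid repeats the following cycle of $2g+1$ rounds.

1. In one *loading round*, each node receives a list of at most $3t$ entries, padded with zero-valued entries to length $3t$. Let $I_\beta$ be the concatenation of the lists at the nodes $(\beta,\cdot)$. Let $\Pi_{\alpha\beta}$ be the submatrix of $\Pi$ with row group $\alpha$ and the columns listed in $I_\beta$. Let $\Delta_{\beta\gamma}$ be the vector of values in $I_\beta$, modulo $q_\gamma$. Each of these objects takes $O(tg\cdot\Lambda/g)=O(t\Lambda)$ bits.
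2. For $g$ rounds, the lists circulate along the second coordinate. Node $(\beta,j)$ sees all of $I_\beta$ and builds $\Pi_{j\beta}$ and $\Delta_{\beta j}$.
3. In one round, node $(\beta,j)$ sends $\Pi_{j\beta}$ to $(j,\beta-j)$ and $\Delta_{\beta j}$ to $(\beta-j,j)$. Node $(\alpha,\gamma)$ thereby receives $\Pi_{\alpha\beta}$ and $\Delta_{\beta\gamma}$ with $\beta=\alpha+\gamma$.
4. For $g$ rounds, node $(\alpha,\gamma)$ adds the product of its matrix and its vector to its counters. It then sends the matrix to $(\alpha,\gamma-1)$ and the vector to $(\alpha-1,\gamma)$. This increases $\beta$ by one at every node.

Over one cycle, node $(\alpha,\gamma)$ adds $\sum_\beta\Pi_{\alpha\beta}\Delta_{\beta\gamma}$ to its counters. So each loaded entry is applied exactly once to every row, modulo every prime.

**The buffers.** There are two buffers, one *active* and one *passive*. Each has a *front table* of $4Z$ slots, a *back table* of $4Z$ slots, and a *stash* of $t$ slots. Here $Z=\lfloor c_0m\rfloor$, for a constant $c_0>0$ small enough that everything fits in $m$ cells.

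Each index $i$ is assigned $t$ uniformly random slots in each of the four tables, and one uniformly random node $v(i)$. All these choices are independent. A further $O(1)$ *control cells* record which buffer is active, a counter up to $Z$, the current round and its parity, and which nodes have acted in that round.

The set $C(i)$ consists of the $4t$ slots of $i$, both stashes, the node $v(i)$ and its neighbors, and the control cells. It has $O(t)$ cells and depends only on $i$ and the coins.

**Updates and queries.** On update $(i,\Delta)$, look for an entry with index $i$ in the active stash and in the slots of $i$ in the active tables. If there is one, add $\Delta$ to its value and stop. The entry stays in place even if its value becomes zero. Otherwise the update is called a *tick*, and we do the following.

1. Put $(i,\Delta)$ in the first empty slot of $i$ in the active front table. Failing that, try its slots in the active back table, and then the active stash. If all are full, the algorithm fails.
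2. If $v(i)$ has not acted in the current round, it acts now. In a loading round, its list consists of all entries in the passive stash and in the slots of $i$ in the passive tables, whatever their indices. These entries are removed from the buffer. Once all nodes have acted, the next round begins.
3. After every $Z$ ticks, the buffers exchange roles. The periods between exchanges are called *phases*.

A query simulates the rest of the current cycle without loading anything further. It combines the counters by the Chinese remainder theorem and adds the contribution of the entries in both buffers. Unless an insertion has failed, the result is $\Pi x$ modulo $q$.

**Proof of Theorem 7.** Fix the stream. Call a buffer *clean* if its stash is empty and its tables hold at most $f$ entries in total. Initially both buffers are clean. We show that, with high probability, every phase that starts with a clean active buffer has no failed insertion and, if completed, ends with a clean passive buffer. The theorem then follows by induction.

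The state at the start of a phase depends on the random choices, so we take a union bound. A *configuration* specifies:

- the position in the stream at which the phase starts, and the contents of the control cells;
- the at most $f$ occupied slots of the active tables;
- which of the next $Z+f$ distinct indices of the stream already have entries in the active buffer, of which there are at most $f$.

The number of configurations is at most $N\,2^{O(g^2)}m^{2f}$. For large $C$ this is at most $m^{t^2/20}$, by (10) and $N\le m^{t^2/C^2}$.

A configuration determines the ticks of the phase. They are the first occurrences of the first $Z$ indices that have no entry, or of all such indices if the stream ends sooner. These indices are distinct, so their random choices are independent. Together with the configuration, those choices determine the occupancy of the active buffer and the schedule of the grid throughout the phase. For each fixed configuration, we bound four events in the process so defined.

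*(i) At least $t^2$ ticks find no room in the front table.* This table holds at most $Z+f\le2Z$ entries, so it is at most half full. Given the past, a tick finds no room with probability at most $2^{-t}$. The event has probability at most $(Z2^{-t})^{t^2}\le m^{-t^2}$.

*(ii) At least $t$ ticks reach the stash while the back table holds at most $2t^2$ entries.* Given the past, a tick does so with probability at most $(2t^2/(4Z))^t\le m^{-t/3}$, by (10). The event has probability at most $Z^tm^{-t^2/3}\le m^{-t^2/4}$.

If neither (i) nor (ii) occurs, the back table never holds more than $t^2+f\le2t^2$ entries, and no insertion fails. The other two events concern only completed phases. Put $\ell=\lceil g^2\ln(2g^2)\rceil$.

*(iii) Fewer than $Z/(5\ell)$ rounds end during the phase.* Divide the ticks into groups of $\ell$. Independently, each group selects every node with probability at least $1/2$, and a group that does so ends a round. By the Chernoff bound, the event has probability $e^{-\Omega(Z/\ell)}$. This is at most $m^{-t^2}$, because

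$$\frac Z\ell\gtrsim\frac{mt}{\Lambda\log\Lambda}\ge\frac{t\Lambda^2}{\log\Lambda},\qquad\text{while}\qquad t^2\log m\lesssim t\Lambda.$$

*(iv) Event (iii) does not occur, but some $f$ slots of the passive tables are never emptied by a loading step.* Condition on the choices of nodes, which determine the loading ticks. Outside (iii), the phase contains $\Omega(Z/(\ell g))$ complete loading rounds, and hence $\Omega(Z/(g\log\Lambda))$ loading ticks. Each of them empties $t$ independent uniform slots in each passive table. By (10), a fixed set of $f$ slots is missed with probability

$$\exp\left(-\Omega\left(\frac{ft}{g\log\Lambda}\right)\right)=m^{-\omega(f)}.$$

There are at most $m^f$ such sets, so the event has probability at most $m^{-t^2}$.

Nothing is inserted into the passive buffer, and its stash is emptied at the first loading tick. So if neither (iii) nor (iv) occurs, it is clean when the phase ends.

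Summing over all configurations, the failure probability is at most

$$m^{t^2/20}\cdot4m^{-t^2/4}\le m^{-t^2/10}\le N^{-C^2/10}.$$

This is at most $N^{-\kappa-1}$ for large $C$. ◀

▶ **Remark.** Theorem 7 does not depend on free access to the coins. There are $2^{O(N\log d)}$ streams, so by Newman's sampling argument [17], a fixed list of $\mathrm{poly}(N)$ coin sequences suffices, at the cost of doubling the failure probability. An index into this list takes $O(\log N)=O(t\Lambda)$ bits. It can be stored in $O(t)$ cells that every update reads.
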